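# Look-ahead in Bayesian Optimization Below the Canonical Monte Carlo Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. showed that multilevel Monte Carlo (MLMC) locates the maximizer of a two-step look-ahead acquisition function to root-mean-square error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$, conditionally on two assumed convergence rates. We dispense with those two assumptions and lower the exponent. Up to logarithms, two-step $q$-expected improvement costs $\varepsilon^{-2q/(q+2)}$ and three-step expected improvement costs $\varepsilon^{-10/7}$, in every input dimension. The two-step exponent is optimal for the class of models that we treat. For any number of steps, the acquisition function itself can be approximated at cost $\varepsilon^{-\gamma}$ with an explicit $\gamma<2$, under a condition that holds for the usual kernels with any positive observation noise. The maximizer then also has an exponent below 2 if the acquisition function is smooth near it. The integrands need not be differentiable.

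## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to past evaluations. It then queries the point that maximizes an acquisition function (AF). A look-ahead AF values a query by the reward that it makes possible over several further queries [2, 3]. Computing such an AF requires alternating Gaussian expectations with maximizations over continuous sets.

**Our aim is to show that look-ahead can be computed at a cost polynomially smaller than the canonical Monte Carlo cost $\varepsilon^{-2}$.**

Yang et al. [1] brought MLMC [4, 5] to this problem. Their Theorem 1 approximates a two-step AF at cost $O(\varepsilon^{-2}|\log\varepsilon|^3)$. Their main result, Theorem 2, approximates its maximizer at cost $O(\varepsilon^{-2}\log^2\varepsilon)$. Besides quadratic growth and Lipschitz gradients, that result assumes a uniform convergence rate for the inner sample average and its gradient (their Assumption 2). It also assumes that rates for increments of the AF carry over to increments of its maximizer (their Assumption 3, left unproved). They observe cost $O(\varepsilon^{-2})$ numerically with antithetic coupling, and they expect further gains to depend on smooth integrands.

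Work on general nested expectations follows the same pattern. Giles and Goda [6] treat a maximum over finitely many actions. For repeated nesting, Syed and Wang [7] reach the canonical cost with smooth nonlinearities, and Şen, Hu and Kuhn [8] reach it up to logarithms with Lipschitz ones. Nested kernel quadrature [9] and nested quasi-Monte Carlo [10] can be faster by exploiting smoothness. The theorem of [9], which has been applied to BO, requires bounded higher derivatives of the outer nonlinearity, and a maximum does not have them.

We use instead the fact that a GP value function is *convex* in the Gaussian variables that drive it. This is familiar from the knowledge gradient [11]. For a single integral, correcting an interpolant by Monte Carlo goes back to Bakhvalov [12]. Adaptive sampling for convex integrands, with error $N^{-1/2-2/q}$ in $q$ variables, is due to Novak and Petras [13] and to Katscher, Novak and Petras [14]. Our contribution is to carry this gain through nested maximizations and on to the maximizer, and to verify the required structure for GPs.

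In outline:

1. Each look-ahead step multiplies the gap between the cost exponent and 2 by a positive factor. The exponent for the AF therefore stays below 2 at every depth (Theorem 1).
2. A long secant of the AF, combined with an importance-sampled remainder, locates the maximizer without differentiating any inner maximum (Theorem 2).
3. For two steps, the resulting exponent cannot be improved (Theorem 3).

Section 2 gives the intuition and the setting. Section 3 fixes the cost model and treats deterministic sample averages. Section 4 contains the estimators and the theorems, and Section 5 evaluates the exponents. Formal assumptions and all proofs are in the appendices.

## 2 Bayesian Optimization

### 2.1 Brief overview of intuition and result

Consider two-step expected improvement (EI). Let $V_1(x,\xi)$ be the best expected total reward after a first query at $x$ has returned the standardized value $\xi$. This function has a kink wherever the best second query jumps from one mode to another.

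It is nevertheless convex and Lipschitz in $\xi$, so its second differences on a grid of mesh $h$ are nonnegative and telescope. Interpolation therefore has mean error of order $h^2$, wherever the kinks lie. The second differences also show where that error is concentrated, so it can be sampled efficiently.

This changes the lowest level of MLMC. Its samples now have size $h^2$ instead of size 1, and fewer of them are needed. The higher levels only remove the error in the inner evaluations.

### 2.2 Detailed construction

**Gaussian process regression.** Let $\mu$ and $\Sigma$ be the posterior mean and covariance on $\mathbb R^d$ given the current data. Observations have noise variance $\tau^2\ge0$. At stage $t=0,\dots,k$ we choose a batch $x_t$ of $q_t$ points from a compact box $\mathcal X_t\subset\mathbb R^{dq_t}$. Usually $\mathcal X_t=\mathcal X^{q_t}$ for a box $\mathcal X\subset\mathbb R^d$.

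Put $Q=\sum_tq_t$ and $z=(x_0,\dots,x_k)$. The future observations are
$$Y(z,\xi)=\mu(z)+B(z)\xi,\qquad \xi=(\xi_0,\dots,\xi_k)\sim N(0,I_Q).$$
Here $B(z)$ is the Cholesky factor of $\Sigma(z,z)+\tau^2I$. For a singular matrix we mean the unique lower triangular factor with nonnegative diagonal in which a column vanishes whenever its diagonal entry does.

**Acquisition functions.** Let $G:\mathbb R^Q\to\mathbb R$ be the total reward, and let $s_t=(x_{0:t-1},\xi_{0:t-1})$ be the state before stage $t$. Define
$$V_{k+1}=G(Y),\qquad A_t(s_t,x_t)=\mathbb E_{\xi_t}V_{t+1}(s_t,x_t,\xi_t),\qquad V_t(s_t)=\sup_{x_t\in\mathcal X_t}A_t(s_t,x_t).\tag{1}$$
The $(k+1)$-step AF is $\alpha=A_0$. We write $\alpha^*=V_0$ for its supremum and $S^*$ for its set of maximizers.

For EI and qEI with incumbent $f^*$, the stage rewards telescope to
$$G(y)=\max(f^*,y_1,\dots,y_Q)-f^*.$$
With this $G$, (1) is the AF $\alpha_k$ of [1]. We call $G$ *polyhedral* if, as here, it is a maximum of finitely many affine functions.

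We allow any Lipschitz $G$, and set
$$m_t=q_t\ \text{ if $G$ is convex},\qquad m_t=2q_t\ \text{ otherwise}.$$

## 3 Sample Average Approximation

We use the cost model of [1]. Once its random numbers are fixed, an estimated objective is a deterministic function of the action. A *solver* maximizes it globally for a constant multiple of the cost of one evaluation. Evaluations of $\mu,\Sigma,G$, real arithmetic, standard special functions and random draws have unit cost. Section 4.3 explains how little of the solver is needed for the cases studied in [1].

We say that a quantity has *exponent* $\gamma$ if, for all $\eta,\delta\in(0,1/2)$, a routine returns it to within $\eta$ with probability at least $1-\delta$, at cost at most
$$C\eta^{-\gamma}\Lambda^C,\qquad \Lambda=\log\frac{2+\|\xi\|}{\eta\delta}.$$
Here $\xi$ collects the Gaussian arguments of the quantity, if any. The notation $\tilde O$ hides factors of the form $C\Lambda^C$. Constants may depend on the model but not on the accuracy, and the algorithms may use them.

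**Proposition 1.** *Let $G$ be Lipschitz and let $\mu,\Sigma$ be bounded. Then every $V_t$ is Lipschitz in its Gaussian arguments, uniformly in the actions. It is convex in them if $G$ is convex. If $G$ is polyhedral, then $V_k$ has exponent $0$, by a deterministic routine.*

For qEI the last expectation also has a closed form [15]. Accordingly, let $\mathcal T$ be the set of stages that need sampling. It is $\{0,\dots,k-1\}$ for polyhedral $G$, and $\{0,\dots,k\}$ otherwise.

To integrate over $q$ variables, we take an integer $T$ of order $\sqrt\Lambda$ and put $\Omega=[-T,T]^q$. Let $P$ be the standard Gaussian law conditioned on $\Omega$, and write $PF=\int F\,dP$.

**Lemma 1 (Interpolant and envelope).** *Let $F:\mathbb R^q\to\mathbb R$ be Lipschitz, and let $a\in(0,1]$. Put $m=q$ if $F$ is known to be convex, and $m=2q$ otherwise. From $\tilde O(a^{-m/2})$ values of $F$ at fixed nodes, each with error at most $a$, one can compute functions $I,b$ on $\Omega$ with*
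$$|F-I|\le b,\qquad b\ge a,\qquad Pb\le CT^qa.$$
*On each cube of a fixed partition with mesh at most $1/T$, $I$ is multilinear and $b$ is constant.*

The number $PI$ is a sample average with fixed nodes and nonnegative weights. Its error bound holds for all actions at once, which gives the following.

**Proposition 2.** *In the setting of Proposition 1, if $V_{t+1}$ has exponent $\gamma$ by a deterministic routine, then $V_t$ has exponent $\gamma+m_t/2$ by a deterministic routine.*

These exponents grow without bound with the depth. MLMC prevents that growth.

## 4 Multilevel Monte Carlo

Suppose that $|R|\le b$ on $\Omega$, where the envelope $b\ge a$ is known and is constant on the cubes of a partition. Let $R_l(\xi)$ be an evaluation of $R(\xi)$ with tolerance $2^{-l}a$. Our estimator of $PR$ is
$$Z=\frac{Pb}{N_0}\sum_{i=1}^{N_0}\frac{R_0(\xi^{0,i})}{b(\xi^{0,i})}+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}\big(R_l(\xi^{l,i})-R_{l-1}(\xi^{l,i})\big).\tag{2}$$
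The samples are independent. Those on level 0 have law $b\,dP/Pb$, and the others have law $P$.

**Lemma 2.** *Suppose that $Pb=\tilde O(a)$ and that $R$ has exponent $\gamma<2$. For $\eta\le a$ one can choose $L$ and $N_l$ so that $|Z-PR|\le\eta$ with probability at least $1-\delta$. The cost is $\tilde O(\eta^{-2}a^{2-\gamma})$, plus a term linear in the number of cubes.*

Taking $R=F-I$ gives one step of the recursion.

**Proposition 3.** *If $F$ is as in Lemma 1 and has exponent $\gamma<2$, then $\mathbb EF(\xi)$ has exponent $(2m+4\gamma)/(m+4)$.*

The exponents generated by this step are
$$\gamma_t=2-2\prod_{j\in\mathcal T,\ j\ge t}\frac4{m_j+4}\ <\ 2.\tag{3}$$

### 4.1 Multilevel formulation for the maximizer

Near a maximizer, actions at distance $\varepsilon$ can differ in value by only $\varepsilon^2$. We therefore estimate differences directly. For a unit vector $v$ and $0\le s\le H$,
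$$\alpha(x+sv)-\alpha(x)=\frac sH\big(\alpha(x+Hv)-\alpha(x)\big)+\mathbb ER(\xi_0),\tag{4}$$
where
$$R(\xi)=V_1(x+sv,\xi)-V_1(x,\xi)-\frac sH\big(V_1(x+Hv,\xi)-V_1(x,\xi)\big).$$
The factor $s/H$ damps the error in the long secant. The remainder $R$ can be large near a switch of the inner maximizer. We will construct an envelope for it with small mean, so that (2) applies.

In the algorithm, $K$ is the constant of quadratic growth.

> **Algorithm 1 (Single design).**
>
> 1. Set $H=\varepsilon^{(2+\gamma_1)/(m_0+2+\gamma_1)}$ and $r=H/2$.
> 2. Use Theorem 1 to find $x$ with $\alpha^*-\alpha(x)\le Kr^2$.
> 3. While $r>\varepsilon$:
>    - For grid points $x'\in\mathcal X_0$ within $2r$ of $x$, let $\hat D(x')$ estimate $\alpha(x')-\alpha(x)$ to within $Kr^2/12$, using (4).
>    - Replace $x$ by a maximizer of $\hat D$, and halve $r$.
> 4. Return $x$.

### 4.2 MLMC approximation of the acquisition function

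Assumption 1 in Appendix A asks for a Lipschitz reward and a bounded mean and covariance. It also asks that polynomially fine grids contain nearly optimal actions. That condition holds for Hölder continuous $\mu,\Sigma$ whenever $\tau>0$.

**Theorem 1 (Every depth).** *Under Assumption 1, $V_t$ has exponent $\gamma_t$ for every $t$. At cost $\tilde O(\varepsilon^{-\gamma_0})$ one obtains an estimator $\hat\alpha$ on a grid of mesh $\varepsilon^{C}$, and an action $\hat x$, such that with probability at least $1-\delta$,*
$$\max_{\rm grid}|\hat\alpha-\alpha|\le\varepsilon,\qquad \alpha(\hat x)\ge\alpha^*-\varepsilon.$$

The proof is in Appendix C. With the constants of Assumption 1 fixed, the cost is polynomial in $d$.

### 4.3 Main Result

Assumption 2 is quadratic growth. Assumption 3 bounds the curvature of $x\mapsto V_1(x,\xi)$ from below near the maximizers. It is a one-sided counterpart of the Lipschitz-gradient hypothesis of [1], and it permits kinks. Proposition 4 verifies it for the standard kernels. Neither assumption concerns the convergence of an estimator.

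**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. One can compute $\hat x$ with*
$$\mathbb E\big[\operatorname{dist}(\hat x,S^*)^2\big]\le C\varepsilon^2$$
*at cost $\tilde O(\varepsilon^{-\Gamma})$, where $\Gamma$ is as follows.*

*(a) With no further assumption, $\Gamma=2\gamma_0$.*

*(b) Under Assumption 3, Algorithm 1 achieves*
$$\Gamma=\frac{(2+\gamma_1)(m_0+2\gamma_1)}{m_0+2+\gamma_1}.$$
*In particular, two-step qEI with first batch size $q$ has*
$$\Gamma=\frac{2q}{q+2}<2 .$$
*If the maximizers are interior, the solver for $x_0$ can be replaced by a comparison of $O(|\log\varepsilon|)$ candidates, with a constant that depends on $d$.*

*(c) If $\alpha$ is $C^p$ near $S^*$ for an integer $p\ge2$, then $\Gamma=\gamma_0\,p/(p-1)$. At every depth, this is below 2 once $p>2/(2-\gamma_0)$.*

The proof is in Appendix D. For the two AFs and the noise-free model of [1], the theorem takes the following form.

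**Corollary 1.** *Let $\tau=0$ and $\mathcal X_t=\mathcal X^{q_t}$. Let the prior have constant mean and a Matérn or squared-exponential covariance. Suppose that Assumption 2 holds, and that the points of each maximizer are distinct, interior to $\mathcal X$ and not yet observed. Then mean-square error $O(\varepsilon^2)$ for the maximizer costs*
$$\tilde O\big(\varepsilon^{-2q/(q+2)}\big)\ \text{ for two-step qEI},\qquad \tilde O\big(\varepsilon^{-10/7}\big)\ \text{ for three-step EI}.$$

**Remark 1.** In general our sampling law depends on the action, so the objectives passed to the solver need not be continuous. Corollary 1 avoids this. There the solver maximizes only qEI itself, or a weighted average over fixed nodes of maximized EI values.

For the lower bound, let a *query* return one of two things: the values of $\mu$ and $\Sigma$ at a chosen pair of points, or the exact value $V_1(x,\xi)$ and its inner maximizer at a chosen $(x,\xi)$. For two steps, a convex reward and interior maximizers, Theorem 2(b) uses $\tilde O(\varepsilon^{-2q/(q+2)})$ queries.

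**Theorem 3 (Optimality).** *For every $q$ there is a class of two-step problems with $q_0=q$, a linear reward and a unique interior maximizer $x^*$, with the following properties. Assumptions 1–3 hold with common constants, and $\mu,\Sigma$ have uniformly bounded second derivatives. Every randomized adaptive algorithm that makes at most $N$ queries has, on some problem in the class,*
$$\mathbb E\|\hat x-x^*\|^2\ge cN^{-1-2/q}.$$
*Thus $\Omega(\varepsilon^{-2q/(q+2)})$ queries are necessary.*

The proof is in Appendix E.

## 5 Examples

The table lists cost exponents from Theorems 1 and 2(b), ignoring logarithms. We report no numerical experiments.

| Acquisition function | Exponent in [1] | AF, $\gamma_0$ | Maximizer, $\Gamma$ |
|---|---|---|---|
| Two-step, 1-EI then 2-EI | 2 | $2/5$ | $2/3$ |
| Two-step 2-EI | 2 | $2/3$ | $1$ |
| Two-step qEI | 2 | $2q/(q+4)$ | $2q/(q+2)$ |
| Three-step EI | 2 | $18/25$ | $108/85$ |
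| Four-step EI | not treated | $122/125$ | below $1.79$ |
| Three-step 2-EI | not treated | $10/9$ | $40/21$ |

The first two rows are the AFs used in the BO benchmarks of [1]. The last three rows use the grid condition at intermediate stages, which the exponent $10/7$ in Corollary 1 does not need.

## 6 Future Directions

For long horizons, or for non-polyhedral rewards with large batches, the exponents in Theorem 2(a) and (b) can exceed 2. There we beat the canonical cost for the AF, but for the maximizer only under the smoothness required in part (c). It would be useful to know when that smoothness is automatic.

Theorem 3 concerns a class of covariances, so it does not exclude faster methods for a particular analytic kernel. We have no matching lower bound beyond two steps. The hidden powers of $\log(1/\varepsilon)$ grow with the depth and the batch sizes, and their effect at moderate accuracy remains to be measured.

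## Appendix A. Assumptions and discussion

Balls and interiors for $x_0$ are taken in the affine hull of $\mathcal X_0$. Formula (1) also defines the value functions when $x_0\notin\mathcal X_0$.

**Assumption 1.**

1. $G$ is Lipschitz, and $\mu,\Sigma$ are bounded.
2. *(Grid condition.)* There is $\theta>0$ with the following property. For each $t\in\mathcal T$ and each state $s_t$, the maximum of $A_t(s_t,\cdot)$ on the regular grid of mesh $w$ in $\mathcal X_t$ is at least $V_t(s_t)-C(1+\|\xi_{0:t-1}\|)w^\theta$.

**Assumption 2.** $S^*$ is finite and nonempty. For some $K\in(0,1]$ and all $x\in\mathcal X_0$,
$$\alpha^*-\alpha(x)\ge K\operatorname{dist}(x,S^*)^2.$$

For continuous $\alpha$ with finitely many maximizers, this follows by compactness from the local growth condition of [1]. We allow several maximizers because a batch can be permuted.

**Assumption 3.** There are $\rho>0$ and $M\ge1$ such that, for every $\xi$,
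$$x\mapsto V_1(x,\xi)+M(1+\|\xi\|)\|x\|^2\quad\text{is convex}\tag{5}$$
on the ball of radius $\rho$ about each maximizer. Either these balls lie in $\mathcal X_0$, or $\alpha$ has a Lipschitz gradient on them.

Taking expectations in (5) shows that $\alpha+C\|x\|^2$ is convex near $S^*$. Hence $\alpha$ is Lipschitz near $S^*$. Since $\alpha$ is bounded, the grid condition at $t=0$ follows.

**Proposition 4.** *Suppose that Assumption 1(1) holds.*

*(a) Let $\tau>0$. If $\mu,\Sigma$ are Hölder continuous, the grid condition holds. If they have bounded first and second derivatives and $G$ is convex, then (5) holds everywhere.*

*(b) For the noise-free model and the maximizers described in Corollary 1, Assumption 3 holds for every convex $G$ and every depth.*

*Proof of (a).* On the compact convex set of matrices between $\tau^2I$ and $CI$, the Cholesky map is smooth with bounded derivatives. So $Y$ is Hölder in $z$ with constant $C(1+\|\xi\|)$. This property passes through (1) and gives the grid condition.

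For the second claim, let $z^\pm$ be $z$ with its first action $x$ replaced by $x\pm v$. Then
$$\|Y(z^+,\xi)+Y(z^-,\xi)-2Y(z,\xi)\|\le C(1+\|\xi\|)\|v\|^2.\tag{6}$$
Let $s_t^\pm$ be the corresponding states. As $G$ is convex and Lipschitz, (6) gives the case $t=k+1$ of
$$V_t(s_t^+)+V_t(s_t^-)\ge2V_t(s_t)-C(1+\|\xi_{0:t-1}\|)\|v\|^2.\tag{7}$$
To pass from $t+1$ to $t$, integrate over $\xi_t$, use $V_t(s_t^\pm)\ge A_t(s_t^\pm,x_t^\pm)$, and take the supremum over $x_t$. At $t=1$, (7) says that the function in (5) is midpoint convex. It is locally bounded, hence convex. ∎

*Proof of (b).* A later query may now be arbitrarily close to a point of $x$, and (6) can fail if only $x$ moves. We therefore move the later queries too. The induction for (7) still works if $x_t^\pm$ is feasible and depends only on $v$ and $x_0,\dots,x_t$. It suffices to prove (6) for such a choice, with $x$ near a maximizer and $v$ small.

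*Step 1: moving the queries.* Let class 0 consist of the data points and the complement of the interior of $\mathcal X$. Let class $i$ consist of the $i$-th point of $x$. For $x$ near a maximizer, the classes are at mutual distance at least some $\sigma_0>0$.

Take the later query points in order. Add each to the class of a nearest element already classified, breaking ties by a fixed rule. If $w$ has nearest element $w'$ and $w''$ lies in another class, then $\|w'-w''\|\le2\|w-w''\|$. So the final classes are separated by $\sigma=2^{-Q}\sigma_0$.

Write $v=(v_1,\dots,v_{q_0})$ and $v_0=0$, and suppose $\|v\|\le\sigma/8$. For $|u|\le1$, obtain $z^u$ by translating class $i$ by $uv_i$. The queries stay in $\mathcal X$, and the displacement of each depends only on that point and earlier ones. Set $z^\pm=z^{\pm1}$.

*Step 2: an inequality of Turán type* (compare [16]). Let $a_j=\sum_{i=1}^nc_i\zeta_i^j$ with $|\zeta_i|=1$. Then for $J\ge n$,
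$$\max_{1\le j\le J}|a_j|\le(3J)^{n-1}\max_{1\le j\le n}|a_j|.$$
This follows by induction on $n$. The sequence $a'_j=a_{j+1}-\zeta_na_j$ has $n-1$ terms, and $|a_j|\le|a_1|+\sum_{i<j}|a'_i|$.

Let $w_1,\dots,w_n$ be the distinct data points followed by the queries, and put $\hat c(\omega)=\sum_ic_ie^{\mathrm i\omega\cdot w_i}$ for $c\in\mathbb R^n$. For an integer $\ell\ge1$, apply the inequality to $a_j=\hat c(j\omega/J)$ with $J=n\ell$. Squaring, integrating and changing variables gives
$$\int_{\|\omega\|\le\ell}|\hat c|^2\le n(3n\ell)^{2n-2+d}\int_{\|\omega\|\le1}|\hat c|^2.$$
Let $\mathsf K(u)$ be the prior Gram matrix of the data points and $z^u$. The spectral density of the prior is bounded below on the unit ball. Summing over dyadic $\ell$ therefore gives
$$\int(1+\|\omega\|)^{-2n-d}|\hat c(\omega)|^2\,d\omega\le C\,c^\top\mathsf K(0)c,\tag{8}$$
with $C$ independent of the positions of the points.

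*Step 3: derivatives of the Gram matrix.* Write the prior covariance as $\kappa(w-w')$. Entries of $\mathsf K(u)$ within one class do not depend on $u$. Choose smooth cutoffs $\chi_i$ that equal 1 at the points $w_j$ of class $i$ and are supported within $\sigma/4$ of them. Their derivatives can be bounded in terms of $\sigma$.

For $j=1,2$, the entries of $\mathsf K^{(j)}(u)$ are the values at pairs of points of
$$E(w,w')=\sum_{i\ne i'}\chi_i(w)\chi_{i'}(w')\,\partial_u^j\kappa\big(w-w'+u(v_i-v_{i'})\big).$$
On the support of each term, the argument of $\kappa$ has norm at least $\sigma/4$, and $\kappa$ is smooth away from 0. Thus $E$ has bounded support, and each of its derivatives is $O(\|v\|^j)$. Fourier inversion, the Cauchy–Schwarz inequality and (8) give
$$|c^\top\mathsf K^{(j)}(u)c|\le C\|v\|^j\,c^\top\mathsf K(0)c.\tag{9}$$

*Step 4: the Cholesky factor.* Let $W$ consist of the nonzero columns of the Cholesky factor of $\mathsf K(0)$. By (9),
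$$\mathsf K(u)=WD(u)W^\top,\qquad D(0)=I,\qquad \|D^{(j)}(u)\|\le C\|v\|^j\quad(j=1,2).$$
For small $v$, $D(u)$ stays near $I$. Its Cholesky factor $U(u)$ therefore satisfies $\|U''(u)\|\le C\|v\|^2$. By uniqueness, the Cholesky factor of $\mathsf K(u)$ is $WU(u)$ with the zero columns reinserted.

Up to the constant prior mean, $Y(z^u,\xi)$ consists of the last $Q$ entries of this factor applied to $(\xi_{\rm data},\xi)$. Here $\xi_{\rm data}$ is the whitened data vector. It does not depend on $u$, because the data points do not move. Since $\|W\|\le C$, (6) follows. ∎

## Appendix B. Proofs of the lemmas and propositions

We use two reductions throughout.

*Truncation.* Couple a Gaussian vector to $P$ by resampling it when it falls outside $\Omega$. The Cauchy–Schwarz inequality gives $|\mathbb EF-PF|\le C\lambda e^{-T^2/4}$ for $\lambda$-Lipschitz $F$. With $T=\lceil C\sqrt\Lambda\rceil$, this is below any prescribed power of the target accuracy.

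*Failures.* Suppose that a procedure makes at most $N$ subroutine calls. Run each with fresh random numbers and failure probability $\delta/(2N)$. Compare this with an ideal procedure in which each output is clipped to the requested interval about the true value. The two coincide with probability at least $1-\delta/2$, so we may analyze the ideal one. In all our uses $\log N=O(\Lambda)$, so this costs only logarithmic factors.

### B.1 Proof of Proposition 1

We have $\|B(z)\|^2\le\operatorname{tr}(\Sigma(z,z)+\tau^2I)\le C$. Hence $G(Y)$ is uniformly Lipschitz in $\xi$, and it is convex if $G$ is. Both properties survive expectations, and suprema over sets that do not depend on $\xi$.

If $G$ is polyhedral, the last integrand is a maximum of boundedly many affine functions of $\xi_k$. Subtract its value at 0 and truncate to $\Omega$. The regions on which it is affine are polytopes with boundedly many facets, so they split into boundedly many simplices. Replace the Gaussian density by its Taylor polynomial of degree $O(T^2+\log(1/\eta))$, and integrate exactly on each simplex.

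This gives $A_k$ to within $\eta$ in $\Lambda^{O(1)}$ operations, for every action and even for singular covariances. The solver then gives $V_k$. ∎

### B.2 Proof of Lemma 1

Let $\lambda$ be the Lipschitz constant. Let $I$ be the multilinear interpolant of the computed values on a grid of mesh $h$. Without convexity, take $h=1/\lceil T/a\rceil$ and $b=(\lambda\sqrt q+1)a$. All claims are then immediate.

For convex $F$, take $h=1/\lceil Ta^{-1/2}\rceil$ and extend the grid by $q$ nodes beyond $\Omega$ in each direction. For the cube with lowest corner $w$, put
$$S(w)=\sum_{i=1}^q\big(F(w+qhe_i)-2F(w)+F(w-qhe_i)\big).$$
Subtract from $F$ a supporting affine function at $w$, and call the result $F_w$. It is convex and nonnegative, and its values at the $2q$ points $w\pm qhe_i$ sum to $S(w)$. The cube lies in the convex hull of these points, so $0\le F_w\le S(w)$ on it.

Multilinear interpolation has nonnegative weights and reproduces affine functions. Hence $|F-I|\le S(w)+a$ on the cube. The computed version $\hat S$ of $S$ has error at most $4qa$. So $b=\hat S(w)+(4q+1)a$ satisfies
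$$S(w)+a\le b\le S(w)+(8q+1)a.$$

Along a grid line in direction $e_i$, the $i$-th second differences telescope to at most $2q$ first differences, each at most $\lambda qh$ in absolute value. There are $(2T/h)^{q-1}$ lines in each direction. Each cube has $P$-mass at most $h^q$. Therefore
$$Pb\le2q^3\lambda(2T)^{q-1}h^2+(8q+1)a\le CT^qa.\qquad∎$$

### B.3 Proof of Proposition 2

Apply Lemma 1 to $V_{t+1}(s_t,x_t,\cdot)$ with $a=\eta/(CT^{q_t})$. Then $PI$ is within $\eta$ of $A_t(s_t,x_t)$ for every $x_t$. It costs $\tilde O(\eta^{-m_t/2-\gamma})$ to evaluate, since Gaussian integrals of multilinear functions over cubes are explicit. Its supremum is within $\eta$ of $V_t(s_t)$. ∎

### B.4 Proof of Lemma 2

Put $a_l=2^{-l}a$, and let $L$ be the least integer with $a_L\le\eta/2$. The expectations in (2) telescope, so $|\mathbb EZ-PR|\le a_L$.

Since $|R_0|\le b+a\le2b$, the summands on level 0 are bounded by $2Pb$. Let $c_0=\tilde O(a)$ be an a priori bound on this number. The summands on level $l\ge1$ are bounded by $c_l=3a_l$. Choose
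$$N_l=\Big\lceil8(L+1)^2\,\frac{c_l^2}{\eta^2}\,\log\frac{4(L+1)}\delta\Big\rceil.$$
By Hoeffding's inequality, with probability at least $1-\delta/2$ every level average is within $\eta/(2(L+1))$ of its mean. This proves the error bound.

Every $c_l$ is at least $3\eta/4$, so rounding up changes only constants. The evaluations cost
$$\tilde O\Big(\eta^{-2}\sum_{l=0}^La_l^{2-\gamma}\Big)=\tilde O(\eta^{-2}a^{2-\gamma}).$$
To draw a sample on level 0, select a cube by binary search in the table of cumulative masses. Then draw truncated Gaussian coordinates by inversion. ∎

### B.5 Proof of Proposition 3

Apply Lemma 1 with $a=\eta^{4/(m+4)}\ge\eta$. This costs $\tilde O(a^{-m/2-\gamma})$. Conditionally on $I$ and $b$, apply Lemma 2 to $R=F-I$ with accuracy $\eta/2$, and return $PI+Z$.

Since $\eta^{-2}a^2=a^{-m/2}$, the two costs agree up to logarithms. Both are $\tilde O(\eta^{-(2m+4\gamma)/(m+4)})$. ∎

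## Appendix C. Proof of Theorem 1

We use backward induction. It starts from $V_{k+1}$, or from $V_k$ in the polyhedral case, which has exponent 0.

Let $t\in\mathcal T$, and suppose that $V_{t+1}$ has exponent $\gamma_{t+1}$. By Propositions 1 and 3, $A_t$ has exponent
$$\frac{2m_t+4\gamma_{t+1}}{m_t+4}=2-\frac4{m_t+4}(2-\gamma_{t+1})=\gamma_t,$$
uniformly in the actions.

By the grid condition, there is a grid $\mathcal G\subset\mathcal X_t$ with $\log|\mathcal G|=O(d\Lambda)$ on which $A_t$ comes within $\eta/3$ of $V_t$. Run the estimator of $A_t$ with tolerance $\eta/3$ and failure probability $\delta/|\mathcal G|$. Use the same stream of random numbers for every action.

By a union bound, with probability at least $1-\delta$ all estimates on $\mathcal G$ are accurate. On this event their maximum is within $\eta$ of $V_t$, and any action attaining it is $\eta$-optimal.

The solver costs a constant times one evaluation, which is $\tilde O(\eta^{-\gamma_t})$. The smaller failure probability only replaces $\Lambda$ by $O(d\Lambda)$. This completes the induction, and $t=0$ gives the last assertion. ∎

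## Appendix D. Proof of Theorem 2

Write $m=m_0$ and $q=q_0$. About the later stages we use only Proposition 1 and the fact that $V_1$ has some exponent $\gamma_1<2$. The corresponding exponent of $\alpha$ is $\gamma_0=(2m+4\gamma_1)/(m+4)$.

We may assume that $\varepsilon$ is small. Since $\mathcal X_0$ is bounded, it suffices to obtain distance $O(\varepsilon)$ with probability at least $1-\varepsilon^2$.

### D.1 Part (a)

Apply Theorem 1 with accuracy $K\varepsilon^2$, and then Assumption 2. ∎

### D.2 Part (b)

The choice of $H$ in Algorithm 1 gives
$$H^{m+2+\gamma_1}=\varepsilon^{2+\gamma_1},\qquad \varepsilon\le H\le\varepsilon^{2/(m+2)},\qquad H^{-m-2\gamma_1}=\varepsilon^{-\Gamma}.$$
The upper bound on $H$ implies $\varepsilon H\ge H^{(m+4)/2}$. Consequently
$$(\varepsilon H)^{-\gamma_0}\le\varepsilon^{-\Gamma},\qquad (H/\varepsilon)^2(\varepsilon H)^{-\gamma_1}=\varepsilon^{-\Gamma}.\tag{10}$$

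**Lemma 3.** *Let $\varepsilon\le r\le H/2$. Let $x,x'\in\mathcal X_0$ satisfy $\alpha^*-\alpha(x)\le Kr^2$ and $\|x'-x\|\le2r$. Then $\alpha(x')-\alpha(x)$ can be estimated to within $Kr^2/12$, with probability at least $1-\delta$, at cost $\tilde O(\varepsilon^{-\Gamma})$.*

*Proof.* Write $x'=x+sv$ with $\|v\|=1$ and $0\le s\le2r$, and use (4).

*The secant.* It suffices to compute $\alpha(x+Hv)$ and $\alpha(x)$ to within a small constant times $\varepsilon H$. By Proposition 3 and (10), this costs $\tilde O(\varepsilon^{-\Gamma})$.

*A pointwise bound on the remainder.* By Assumption 2, $x$ is within $r$ of a maximizer. So the segment $x+[-H,H]v$ lies in one of the balls of Assumption 3. Fix $\xi\in\Omega$, and put
$$g(u)=V_1(x+uv,\xi),\qquad \Delta(\xi)=g(H)-2g(0)+g(-H),\qquad M_T=M(1+\sqrt q\,T).$$
The function $g(u)+M_Tu^2$ is convex. Its slope on $[0,s]$ therefore lies between its slopes on $[-H,0]$ and $[0,H]$. This gives $\Delta+2M_TH^2\ge0$ and
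$$-\frac sH\big(\Delta+2M_TH^2\big)\le R-M_Ts(H-s)\le0.$$
Hence
$$|R|\le\frac{2r}H\big(\Delta+3M_TH^2\big).\tag{11}$$

*The mean of the bound.* We have $\mathbb E\Delta=\alpha(x+Hv)-2\alpha(x)+\alpha(x-Hv)$. If the ball lies in $\mathcal X_0$, this is at most $2(\alpha^*-\alpha(x))\le H^2$. If $\nabla\alpha$ is Lipschitz on the ball, it is $O(H^2)$ directly. In either case, truncation gives $P\Delta\le CH^2$.

*A computable envelope.* Apply Lemma 1 with $a=H^2$ to $V_1(x+Hv,\cdot)$, $V_1(x,\cdot)$ and $V_1(x-Hv,\cdot)$. This costs $\tilde O(H^{-m-2\gamma_1})=\tilde O(\varepsilon^{-\Gamma})$. Index the results by $+,0,-$, and put
$$\beta=b_++2b_0+b_-,\qquad U=I_+-2I_0+I_-+\beta+3M_TH^2.$$
Then
$$H^2\le\Delta+3M_TH^2\le U\le\Delta+3M_TH^2+2\beta,$$
so $PU=\tilde O(H^2)$.

On each cube, let $\bar U$ be the maximum of $U$, which is attained at a corner. A nonnegative multilinear function on a cube is at most $2^q$ times its Lebesgue mean. The Gaussian density varies over a cube by a factor of at most $e^q$, because the mesh is at most $1/T$. Therefore $P\bar U\le(2e)^qPU=\tilde O(H^2)$.

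By (11), the piecewise constant function $b=(2r/H)\bar U$ satisfies
$$|R|\le b,\qquad b\ge rH,\qquad Pb=\tilde O(rH).$$

*Sampling the remainder.* One evaluation of $R$ takes three evaluations of $V_1$, so $R$ has exponent $\gamma_1$. Apply Lemma 2 with $a=rH$ and $\eta=Kr^2/36$. The cost is $\tilde O\big((H/r)^2(rH)^{-\gamma_1}\big)$, which is $\tilde O(\varepsilon^{-\Gamma})$ by $r\ge\varepsilon$ and (10).

Allowing a further $Kr^2/36$ each for the secant and the truncation completes the proof. ∎

*Analysis of Algorithm 1.* We show that the algorithm maintains $\alpha^*-\alpha(x)\le Kr^2$. Step 2 establishes this at cost $\tilde O(H^{-2\gamma_0})$, which is $\tilde O(\varepsilon^{-\Gamma})$ by (10).

Suppose the inequality holds at the start of a round. Then some maximizer $x^*$ is within $r$ of $x$. Since $\alpha$ is Lipschitz near $x^*$, a grid of mesh $c\varepsilon^2$ contains a candidate $x'$ with $\alpha^*-\alpha(x')\le Kr^2/12$.

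By Lemma 3 and a union bound, all values of $\hat D$ are accurate to $Kr^2/12$. The selected point therefore falls short of $\alpha^*$ by at most $3Kr^2/12=K(r/2)^2$, as required.

There are $O(|\log\varepsilon|)$ rounds, each of cost $\tilde O(\varepsilon^{-\Gamma})$. At the end, Assumption 2 gives $\operatorname{dist}(x,S^*)\le\varepsilon$. For two-step qEI we have $m=q$ and $\gamma_1=0$.

*Removing the outer solver.* Let $x^*$ be interior, and let $x'$ be close to it. Convexity of $\alpha+C\|\cdot\|^2$ gives
$$\alpha(x')\ge2\alpha^*-\alpha(2x^*-x')-2C\|x'-x^*\|^2\ge\alpha^*-2C\|x'-x^*\|^2.$$
A grid of mesh $cr$ therefore suffices, and each round has a bounded number of candidates.

Step 2 can be replaced by the same halving procedure. Start from a radius of constant order for which the maintained inequality holds trivially. Until $r=H/2$, estimate the candidates' values directly by Proposition 3. ∎

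### D.3 Part (c)

We use the classical trade-off between smoothness and noise in derivative-free optimization (compare [17]). Put $H=\varepsilon^{1/(p-1)}$. Theorem 1 with accuracy $KH^2$ gives a point $x$ within $H$ of a maximizer $x^*$.

Fix a set $\{u_i\}$ in the unit ball that is unisolvent for polynomials of degree below $p$. Estimate each $\alpha(x+Hu_i)$ to within $H^p$, and let $\Pi$ be the interpolating polynomial. The total cost is $\tilde O(H^{-p\gamma_0})$.

Comparison with the Taylor polynomial of $\alpha$ at $x$ gives $\|\nabla(\Pi-\alpha)\|\le CH^{p-1}=C\varepsilon$ on the closed ball of radius $H$ about $x$. Let $\hat x$ maximize $\Pi$ on the intersection of this ball with $\mathcal X_0$. For small $\varepsilon$, the maximizer of $\alpha$ nearest to $\hat x$ is $x^*$. Thus
$$K\|\hat x-x^*\|^2\le\alpha(x^*)-\alpha(\hat x)\le(\alpha-\Pi)(x^*)-(\alpha-\Pi)(\hat x)\le C\varepsilon\|\hat x-x^*\|.\qquad∎$$

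### D.4 Proof of Corollary 1

Proposition 4(b) gives Assumption 3, and hence the grid condition at $t=0$. For two-step qEI, Proposition 1 gives $\gamma_1=0$. For three-step EI, Propositions 1 and 2 give $\gamma_1=1/2$, with no grid condition at stage 1.

The proof of Theorem 2(b) applies with these exponents. It gives $\Gamma=2q/(q+2)$ in the first case and $\Gamma=(5/2)\cdot2/(7/2)=10/7$ in the second. ∎

## Appendix E. Proof of Theorem 3

We hide independent bits in the covariance, following Bakhvalov's method of bumps [12].

**The problems.** Put $h=1/\lceil(4N)^{1/q}\rceil\le1/2$. Divide $[1,2]^q$ into $h^{-q}$ cubes $\mathcal C_i$ of side $h$, with centres $a^{(i)}$. Fix a smooth function $0\le\chi\le1$ that is supported in $(-\frac12,\frac12)^q$ and equals 1 on $[-\frac14,\frac14]^q$. For bits $\sigma_i\in\{0,1\}$ and a small constant $\kappa>0$, put
$$\beta_\sigma(a)=h\sum_i\sigma_i\,\chi\Big(\frac{a-a^{(i)}}h\Big),\qquad u(x)=\kappa h\sin(x/h).$$

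In the first batch, only one coordinate $x\in[-1,1]$ of the first point is free. The second action is a single point $a\in[0,3]^q$. Let $Z_1,\dots,Z_q,W,W'$ be independent standard Gaussians. Define the noise-free observations by
$$y_1=-x^2+\frac{Z_1+u(x)W+\sqrt{1-u(x)^2}\,W'}{\sqrt2},\qquad y_j=Z_j\quad(2\le j\le q),$$
$$y_{q+1}=-\frac{\|a\|^2}2+\sqrt2\,a_1Z_1+\sum_{j\ge2}a_jZ_j+\sqrt2\,\beta_\sigma(a)W.$$

To obtain one GP on $\mathbb R^{q+1}$, place these $q+1$ pieces on parallel hyperplanes and multiply them by fixed smooth cutoffs with disjoint compact supports. The $j$-th derivatives of $u$ and $\beta_\sigma$ are $O(h^{1-j})$, and these functions enter the covariance only through products of two of them. So $\mu$ and $\Sigma$ are bounded in $C^2$, uniformly in $h$ and $\sigma$.

Take $G(y)=y_1+y_{q+1}$. The first batch has identity covariance, so
$$V_1(x,\xi)=-x^2+\xi_1+w_\sigma(u(x),\xi),$$
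where
$$w_\sigma(t,\xi)=\max_{a\in[0,3]^q}\Big(a\cdot\xi-\frac{\|a\|^2}2+t\,\xi_1\beta_\sigma(a)\Big).$$
Since $|u''\beta_\sigma|\le\kappa$, condition (5) holds uniformly.

**Each query involves at most two bits.** This is clear for a mean or covariance query. For a query of $V_1$, let $|t|\le\kappa h$, with $\kappa$ small. There are three cases.

- Suppose $|\xi_1|\ge7$. The derivative of the objective in $a_1$ has the sign of $\xi_1$. The maximizer therefore lies on a face where $\beta_\sigma=0$, and the answer depends on neither $\sigma$ nor $t$.
- Suppose $|\xi_1|<7$ and $\xi$ is interior to no $\mathcal C_i$. The Hessian of the objective is at most $-I/2$, so any local maximizer is the unique global one. The function $\beta_\sigma$ vanishes near the projection of $\xi$ onto $[0,3]^q$. That projection is therefore the maximizer, and again the answer depends on neither $\sigma$ nor $t$.
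- Suppose $\xi$ is interior to $\mathcal C_i$. The objective is again strongly concave. Keep only the $i$-th bump. The resulting maximizer is interior to $\mathcal C_i$, since otherwise it would locally maximize the unperturbed objective and so equal $\xi$. It is then a local, hence global, maximizer of the full objective. The answer depends on $\sigma$ only through $\sigma_i$.

**Each bit moves the maximizer.** The three cases show that
$$\alpha_\sigma(x)=\text{const}-x^2+\sum_i\sigma_iJ_i(u(x)),$$
where $J_i(t)$ is the Gaussian integral over $\mathcal C_i$ of the change in $w$ caused by the $i$-th bump.

For $\xi\in\mathcal C_i$ and $\sigma_i=1$, the inner maximizer $a$ solves $\xi-a+t\xi_1\nabla\beta_\sigma(a)=0$. The implicit function theorem gives
$$\partial_tw_\sigma=\xi_1\beta_\sigma(a)\in[0,2h],\qquad|\partial_t^2w_\sigma|\le2\xi_1^2\|\nabla\beta_\sigma\|_\infty^2\le C.$$
On the central subcube of side $h/2$ we have $a=\xi$, and so $\partial_tw_\sigma\ge h$. Hence
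$$ch^{q+1}\le J_i'\le Ch^{q+1},\qquad|J_i''|\le Ch^q.$$

The sum in $\alpha_\sigma$ therefore has first derivative $O(\kappa h)$ and second derivative $O(\kappa)$. Fix $\kappa$ so small that $-3\le\alpha_\sigma''\le-1$ and $|x^*(\sigma)|\le h$. Assumptions 1–3 then hold with common constants.

On $[-h,h]$ we have $u'\ge\kappa/2$. Changing one bit from 0 to 1 thus raises the derivative of $\alpha_\sigma$ at the old maximizer by at least $c\kappa h^{q+1}/2$. Since $\alpha_\sigma''\ge-3$, the maximizer increases by at least $c'h^{q+1}$, whatever the other bits are.

**Conclusion.** Draw the bits independently and uniformly, and reveal every bit that a query involves. At most $2N\le h^{-q}/2$ bits are revealed. Condition on them and on the algorithm's random numbers. The output $\hat x$ is then fixed, and the remaining bits are still independent and uniform.

For the unrevealed $i$, the functions $2\sigma_i-1$ are orthonormal and have mean zero. Each has inner product at least $c'h^{q+1}/2$ with $x^*(\sigma)$. By Bessel's inequality,
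$$\mathbb E|\hat x-x^*(\sigma)|^2\ge\frac{h^{-q}}2\cdot\frac{(c'h^{q+1})^2}4\ge cN^{-1-2/q}.$$
Some choice of $\sigma$ has error at least this average. The union of these problems over all $N$ is the required class. ∎
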